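\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\TV}{\mathrm{TV}}

\title{Affine-Invariant Integrated Rank-Weighted Depth:\\ A Short Proof of the Concentration Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The affine-invariant integrated rank-weighted (AI-IRW) depth averages univariate depths over random directions adapted to the covariance matrix. \citet{SMC} stated uniform concentration bounds for its sample version and for a Monte Carlo approximation. Their proof combines Vapnik--Chervonenkis theory, operator-norm concentration and matrix perturbation theory. We give a short proof that uses none of these. The estimated covariance affects the depth only through the \emph{law} of the direction, and the integrand is bounded, so a total variation distance between two Gaussians controls its effect. What remains is an average of one-dimensional errors. We recover both bounds with their stated constants, as consequences of sharper bounds that hold at every confidence level and need no eigengap and no radial Lipschitz condition.
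\end{abstract}

\section{Introduction}

A statistical depth ranks the points of $\R^d$ by their centrality with respect to a distribution $P$. The halfspace depth of \citet{Tukey} takes the smallest univariate depth over all projections. Following \citet{CF}, \citet{RDL} took the average instead and obtained the integrated rank-weighted (IRW) depth. This average is easy to simulate, but it lacks affine invariance, one of the axioms of \citet{ZS}. \citet{SMC} restored the invariance by transforming the directions with the inverse square root of the covariance matrix $\Sigma$. Their main theorem bounds the uniform error made when $P$ and $\Sigma$ are estimated from the same sample.

Their proof follows each direction as $\Sigma$ is replaced by its estimate $\widehat\Sigma$. The displacement is bounded through the perturbation theorems of Wedin, Weyl and Davis--Kahan, on an event where $\widehat\Sigma$ is well conditioned, and a Lipschitz hypothesis turns it into a change of depth. A net of the sphere controls $\widehat\Sigma-\Sigma$ in operator norm. Since the displaced directions depend on the data, the Vapnik--Chervonenkis (VC) inequality for halfspaces is used as well.

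Here we compare the two laws of the direction instead. This requires no regularity of the integrand, so the perturbation theory disappears. It also leaves an integral against a deterministic law, so the sampling error can be bounded one direction at a time, and the VC inequality disappears too. The only concentration results we quote are the scalar inequalities of Hoeffding and of Dvoretzky, Kiefer and Wolfowitz (DKW).

Section~\ref{sec:back} recalls the depth and its estimators. Section~\ref{sec:law} states the deterministic inequality on which the argument rests, Section~\ref{sec:main} states and discusses the concentration bounds, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Background and Motivations}\label{sec:back}

Let $d\ge2$, and let $X$ be a random vector in $\R^d$ with law $P$ and positive definite covariance matrix $\Sigma$. We assume throughout that $X$ is $\tau$ sub-Gaussian:
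\[
\E e^{\langle w,X\rangle}\le e^{\tau^2\|w\|^2/2}\qquad\text{for all }w\in\R^d.
\]
In particular $\E X=0$, and the eigenvalues $\sigma_1\le\dots\le\sigma_d$ of $\Sigma$ are at most $\tau^2$. Let $X_1,\dots,X_n$ be independent copies of $X$ and put $\widehat\Sigma=\frac1n\sum_iX_iX_i^\top$. We write $\mathcal B_r$ for the closed centered ball of radius $r$, $\|\cdot\|_F$ for the Frobenius norm, $\|Z\|_q=(\E|Z|^q)^{1/q}$ and $\log_+=\max\{\log,0\}$.

For $v\in\Sph$, let $F_v$ be the distribution function of $\langle v,X\rangle$ and $\widehat F_v$ its empirical version. Set $\phi(v,x)=F_v(\langle v,x\rangle)$ and $\widehat\phi(v,x)=\widehat F_v(\langle v,x\rangle)$. The true and empirical depths of $x$ in direction $v$ are
\[
h_x(v)=\min\{\phi(v,x),1-\phi(v,x)\},\qquad
\widehat h_x(v)=\min\{\widehat\phi(v,x),1-\widehat\phi(v,x)\}.
\]
Both lie in $[0,1/2]$.

\begin{definition}[\citet{SMC}]
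Let $U$ be uniform on $\Sph$ and independent of the sample. Let $\nu$ be the law of $\Sigma^{-1/2}U/\|\Sigma^{-1/2}U\|$, and let $\widehat\nu$ be the law of $\widehat\Sigma^{-1/2}U/\|\widehat\Sigma^{-1/2}U\|$ given the sample. (If $\widehat\Sigma$ is singular, any positive definite regularization is used to define $\widehat\nu$.) The AI-IRW depth, its sample version and its Monte Carlo version are
\[
D(x)=\int h_x\,d\nu,\qquad
\widehat D(x)=\int\widehat h_x\,d\widehat\nu,\qquad
\widetilde D(x)=\frac1m\sum_{j=1}^m\widehat h_x(\widehat V_j),
\]
where, given the sample, $\widehat V_1,\dots,\widehat V_m$ are independent with law $\widehat\nu$.
\end{definition}

The difficulty is that the integrand $\widehat h_x$ and the measure $\widehat\nu$ depend on the same data.

\section{Changing the Law of the Directions - A Deterministic Bound}\label{sec:law}

We measure the errors in the integrand and in the measure by
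\[
K(v)=\sup_{t\in\R}|\widehat F_v(t)-F_v(t)|,\qquad
\rho=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F,
\]
and combine them into one random variable,
\[
R=\int K\,d\nu+\frac\rho2 .
\]
As $z\mapsto\min\{z,1-z\}$ is $1$-Lipschitz,
\begin{equation}\label{eq:K}
|\widehat h_x-h_x|\le K\qquad\text{for every }x\in\R^d.
\end{equation}

\begin{proposition}\label{prop}
Fix the sample, a point $x\in\R^d$ and a number $a\ge0$. If a Borel function $g:\Sph\to[0,1/2]$ satisfies $|g-h_x|\le K+a$, then
\[
\Big|\int g\,d\widehat\nu-D(x)\Big|\le R+a .
\]
\end{proposition}

The proof is in Section~\ref{app:prop}. The choice $g=\widehat h_x$ gives $\sup_x|\widehat D(x)-D(x)|\le R$. For $\widetilde D$, we take for $g$ an upper or a lower bracket of $\widehat h_x$.

\section{Finite-Sample Analysis - Concentration Bounds}\label{sec:main}

The theorem of \citet{SMC} involves four hypotheses.

\begin{assumption}\label{as:eps}
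For some $\varepsilon>0$, $\sigma_1\ge\varepsilon$.
\end{assumption}
\begin{assumption}\label{as:gap}
For some $\gamma>0$, $\sigma_{k+1}-\sigma_k\ge\gamma$ for $1\le k<d$.
\end{assumption}
\begin{assumption}\label{as:Lp}
For some $L_p<\infty$, $|\phi(u,x)-\phi(u,y)|\le L_p\|x-y\|$ for all $u\in\Sph$ and $x,y\in\R^d$.
\end{assumption}
\begin{assumption}\label{as:LR}
For some $L_R<\infty$, $|\phi(u,x)-\phi(v,x)|\le L_R\|u-v\|$ for all $u,v\in\Sph$ and all $x$ in the support of $P$.
\end{assumption}

The last one is weaker than the original, which is imposed for all $x\in\R^d$. We return to this below.

\begin{theorem}[\citet{SMC}, Theorem 4.5]\label{thm:SMC}
Let Assumptions \ref{as:eps}--\ref{as:LR} hold. Fix $\xi\in(0,\varepsilon)$ and set
\[
\Delta=512L_R\tau^2\max\Big\{\frac1\xi,\frac{2\sqrt{2d}}\gamma\Big\},\qquad
\alpha=\frac{\varepsilon-\xi}{32\tau^2},\qquad
\Theta=\frac{12(2n)^{d+1}}{(d+1)!},
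\]
and $c=\min\{\alpha,\alpha^2,\alpha\Delta/8\}$.
\begin{itemize}
\item[(i)] If $\max\{\Theta,12\cdot9^d\}e^{-nc/2}<\delta<1$, then with probability at least $1-\delta$,
\[
\sup_{x\in\R^d}|\widehat D(x)-D(x)|\le
\Delta\max_{s=1,2}\Big(\frac{d+\log(2/\delta)}n\Big)^{1/s}+\sqrt{\frac{8\log(\Theta/\delta)}n}.
\]
\item[(ii)] If $r>0$ and $\max\{\Theta,12\cdot9^d\}e^{-nc}<\delta<1$, then with probability at least $1-\delta$,
\begin{align*}
\sup_{x\in\mathcal B_r}|\widetilde D(x)-D(x)|\le{}&
\frac{8\Delta}3\max_{s=1,2}\Big(\frac{d+\log(2/\delta)}n\Big)^{1/s}
+\sqrt{\frac{128\log(3\Theta/(2\delta))}{9n}}\\
&+\frac{4L_p}{3m}+2\sqrt{\frac{d\log_+(3rm)+\log(6/\delta)}{18m}}.
\end{align*}
\end{itemize}
\end{theorem}

Our argument gives the following stronger result directly.

\begin{theorem}\label{thm:new}
Let $X$ be $\tau$ sub-Gaussian with positive definite covariance matrix $\Sigma$. For any $\delta\in(0,1)$, set
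\[
\kappa=\tau^2\operatorname{tr}(\Sigma^{-1}),\qquad
b=7\kappa\sqrt{\frac{2+\log(1/\delta)}n}.
\]
\begin{itemize}
\item[(i)] With probability at least $1-\delta$, $\ \sup_{x\in\R^d}|\widehat D(x)-D(x)|\le b$.
\item[(ii)] If Assumption \ref{as:Lp} holds and $r>0$, then with probability at least $1-\delta$,
\[
\sup_{x\in\mathcal B_r}|\widetilde D(x)-D(x)|\le
b+\frac{4L_p}{3m}+2\sqrt{\frac{d\log_+(3rm)+\log(6/\delta)}{18m}}.
\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{app:new}. Theorem~\ref{thm:SMC} follows because its hypotheses force $\Delta\ge128\kappa$, see Section~\ref{app:SMC}. Assumptions \ref{as:gap} and \ref{as:LR} serve only for this comparison of constants.

\medskip
\noindent\textbf{On the radial condition.} Imposed for all $x\in\R^d$, Assumption~\ref{as:LR} holds for no distribution. Indeed, if $u\ne v$ and $x=t(u-v)$, then $\phi(u,x)-\phi(v,x)\to1$ as $t\to\infty$, however close $u$ is to $v$. Our proof makes no use of this defect. The version stated above holds for every bounded density with bounded support (Section~\ref{app:ex}), and Theorem~\ref{thm:new} has no radial condition at all. In fact, under the first three assumptions alone, we obtain Theorem~\ref{thm:SMC} with \emph{any} number $L_R\ge1/2$ in the definition of $\Delta$.

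\medskip
\noindent\textbf{On very small balls.} The original statement has $\log(3rm)$ where we write $\log_+(3rm)$. The two agree when $r\ge1/(3m)$. The original proof tacitly assumes this, since it bounds a covering number by $(3rm)^d$. For smaller $r$ the printed radicand can be negative, and Section~\ref{app:ex} shows that the positive part cannot be dropped from Theorem~\ref{thm:SMC} even when the radicand is nonnegative.

\begin{remark}[{\sc Related work}]\normalfont
The closest work is \citet{SMC}, from which we keep the use of a net of $\mathcal B_r$ and Hoeffding's inequality for the Monte Carlo error. Our numbering and comparisons refer to the arXiv text; we have not checked them against the journal version \citep{CMS}. We know of no proof by other authors. For a fixed law of the directions, integrating a one-dimensional error is an established way to prove consistency of integrated depths, see \citet{CF} and \citet{FS}, and \citet{RJC} obtain uniform bounds for the IRW depth by VC theory. \citet{BF} apply the DKW inequality to projections for the halfspace depth. Their radial condition concerns $F_u(t)$ at fixed $t$ and does not have the defect noted above. The law $\nu$ is the angular Gaussian distribution studied by \citet{Tyler}. The Gaussian estimate in Lemma~\ref{lem:tv} is known up to its constant, see \citet{BU} and Theorem~1.1 of \citet{DMR}, and we prove it by the classical Hellinger argument. The moment computations in Lemma~\ref{lem:mom} are of the textbook Bernstein type \citep[Chapter~2]{Wain}. Our contribution is the reduction of both assertions to Proposition~\ref{prop}, together with the observation that entrywise bounds on $\widehat\Sigma-\Sigma$ then suffice.
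\end{remark}

\section{Conclusion}\label{sec:concl}

Estimating the covariance matrix in the AI-IRW depth amounts to changing the measure against which a bounded function is integrated. With this observation, both concentration bounds follow from one Gaussian integral and scalar inequalities. The resulting bound on the sampling error depends on $P$ only through $\tau^2\operatorname{tr}(\Sigma^{-1})$, and it covers discrete distributions and repeated eigenvalues.

\appendix
\bigskip
\noindent Appendix~\ref{app:prelim} proves two lemmas. Appendix~\ref{app:proofs} derives the results stated in the text.

\section{Preliminary Results}\label{app:prelim}

We use two classical inequalities, valid for all $t>0$.
\begin{itemize}
\item DKW \citep{Massart}: for each fixed $v$, $\Prob(K(v)>t)\le2e^{-2nt^2}$.
\item \citet{Hoef}: the mean of $m$ independent variables with values in $[0,1/2]$ exceeds its expectation by more than $t$ with probability at most $e^{-8mt^2}$. The same holds for the lower tail.
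\end{itemize}

\subsection{Distance Between the Laws of the Directions}

Write $\TV(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$, the supremum being over Borel sets.

\begin{lemma}\label{lem:tv}
For every sample, $\TV(\widehat\nu,\nu)\le\rho$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$, so that $\rho^2=\sum_k(1-\lambda_k)^2$. If $\widehat\Sigma$ is singular, then $\rho\ge1$ and we are done. Otherwise $\nu$ and $\widehat\nu$ are the images of $\mathcal N(0,\Sigma^{-1})$ and $\mathcal N(0,\widehat\Sigma^{-1})$ under $z\mapsto z/\|z\|$, and taking images does not increase $\TV$. A common invertible linear map turns these Gaussians into $\mathcal N(0,I)$ and $\mathcal N(0,\operatorname{diag}(1/\lambda_k))$. Their densities $f$ and $\widehat f$ satisfy
\[
A:=\int\sqrt{f\widehat f}
=\prod_k\frac{\lambda_k^{1/4}}{\sqrt{2\pi}}\int_\R e^{-(1+\lambda_k)z^2/4}\,dz
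=\prod_k\Big(\frac{2\sqrt{\lambda_k}}{1+\lambda_k}\Big)^{1/2}.
\]
Writing $f-\widehat f$ as a difference of squares, Cauchy--Schwarz gives $\int|f-\widehat f|\le\sqrt{(2-2A)(2+2A)}$. Since $1-\prod_ka_k\le\sum_k(1-a_k)$ for $a_k\in[0,1]$, we obtain
\[
\TV(\widehat\nu,\nu)^2\le\Big(\frac12\int|f-\widehat f|\Big)^2\le1-A^2
\le\sum_k\frac{(1-\sqrt{\lambda_k})^2}{1+\lambda_k}\le\rho^2.\qedhere
\]
\end{proof}

\subsection{Moments of the Error}

\begin{lemma}\label{lem:mom}
For $2\le q\le n$, $\ \|R\|_q\le(1+2\kappa)\sqrt{q/n}$.
\end{lemma}

\begin{proof}
We bound one direction and one matrix entry at a time, then apply Minkowski's inequality. We use
\begin{equation}\label{eq:elem}
z^\beta\le(\beta/e)^\beta e^z\qquad(z\ge0,\ \beta>0).
\end{equation}

\emph{One direction.} By DKW, $\E e^{nK(v)^2}\le1+\int_1^\infty2z^{-2}\,dz=3$. So \eqref{eq:elem} gives
$\E(nK(v)^2)^{q/2}\le3(q/(2e))^{q/2}\le q^{q/2}$. As $\nu$ is deterministic,
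\[
\Big\|\int K\,d\nu\Big\|_q\le\int\|K(v)\|_q\,\nu(dv)\le\sqrt{q/n}.
\]

\emph{One entry.} Let $u_1,\dots,u_d$ be orthonormal with $\Sigma u_k=\sigma_ku_k$. Put $Y_k=\langle u_k,X\rangle/(2\tau)$ and $M_{kl}=u_k^\top(\widehat\Sigma-\Sigma)u_l$. If $G\sim\mathcal N(0,1)$ is independent of $X$, then
\[
\E e^{Y_k^2}=\E e^{\sqrt2\,GY_k}\le\E e^{G^2/4}=\sqrt2 .
\]
Hence $W=Y_kY_l$ satisfies $\E e^{|W|}\le\E e^{(Y_k^2+Y_l^2)/2}\le\sqrt2$. For $|\theta|\le1$, the exponential series gives
\[
\E e^{\theta W}\le1+\theta\,\E W+\theta^2(\E e^{|W|}-1)\le e^{\theta\E W+\theta^2/2}.
\]
Now $Z=nM_{kl}/(4\tau^2)$ is a sum of $n$ independent copies of $W-\E W$. With $\theta=\sqrt{q/n}$ we get $\E e^{\theta|Z|}\le2e^{q/2}$, and \eqref{eq:elem} gives $\E|\theta Z|^q\le2e^{-q/2}q^q\le q^q$. That is, $\|M_{kl}\|_q\le4\tau^2\sqrt{q/n}$. Since $q/2\ge1$,
\[
\|\rho\|_q^2=\Big\|\sum_{k,l}\frac{M_{kl}^2}{\sigma_k\sigma_l}\Big\|_{q/2}
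\le\sum_{k,l}\frac{\|M_{kl}\|_q^2}{\sigma_k\sigma_l}\le16\kappa^2\,\frac qn .
\]
Adding the bounds for $\int K\,d\nu$ and $\rho/2$ proves the lemma.
\end{proof}

\section{Technical Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

Since $g$ takes values in $[0,1/2]$,
\[
\int g\,d\widehat\nu-D(x)=\int_0^{1/2}(\widehat\nu-\nu)(\{g>t\})\,dt+\int(g-h_x)\,d\nu .
\]
In absolute value, the first term is at most $\rho/2$ by Lemma~\ref{lem:tv}, and the second is at most $\int K\,d\nu+a$. \qed

\subsection{Proof of Theorem \ref{thm:new}}\label{app:new}

Let $q=2+\log(1/\delta)$, so that $b=7\kappa\sqrt{q/n}$. We have $\kappa\ge d\ge2$ because $\sigma_k\le\tau^2$. If $q>n$, then $b>1/2$ and both assertions are trivial. Otherwise, since $e(1+2\kappa)\le\frac52e\kappa\le7\kappa$, Lemma~\ref{lem:mom} and Markov's inequality give
\begin{equation}\label{eq:R}
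\Prob(R>b)\le(\|R\|_q/b)^q\le e^{-q}\le\delta/2 .
\end{equation}

\subsubsection{Assertion (i)}

By \eqref{eq:K}, Proposition~\ref{prop} applies with $g=\widehat h_x$ and $a=0$. Thus $|\widehat D(x)-D(x)|\le R$ for all $x$, and \eqref{eq:R} concludes. \qed

\subsubsection{Assertion (ii)}

Let $\zeta=2/(3m)$, and cover $\mathcal B_r$ by the least possible number $N$ of closed balls of radius $\zeta$. If $3rm\le2$, then $N=1$. Otherwise the usual volume bound gives $N\le(1+2r/\zeta)^d=(1+3rm)^d$, and $1+z\le z^{16/9}$ for $z\ge2$. In both cases $\log N\le\frac{16}9d\log_+(3rm)$, so
\[
t:=\sqrt{\frac{\log(4N/\delta)}{8m}}\le2\sqrt{\frac{d\log_+(3rm)+\log(6/\delta)}{18m}} .
\]

For each center $y$, let $g_y^\pm$ be the function $h_y\pm(K+L_p\zeta)$ clipped to the interval $[0,1/2]$. If $\|x-y\|\le\zeta$, then $|h_x-h_y|\le L_p\zeta$ by Assumption~\ref{as:Lp}. Clipping is nondecreasing and $1$-Lipschitz, and it leaves $h_x$ and $\widehat h_x$ unchanged. With \eqref{eq:K}, this gives
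\begin{equation}\label{eq:br}
g_y^-\le\widehat h_x\le g_y^+,\qquad|g_y^\pm-h_x|\le K+2L_p\zeta .
\end{equation}

Given the sample, these $2N$ functions are fixed and the $\widehat V_j$ are independent with law $\widehat\nu$. By Hoeffding's inequality, outside an event of probability at most $2Ne^{-8mt^2}=\delta/2$, every center $y$ satisfies
\[
\frac1m\sum_jg_y^+(\widehat V_j)\le\int g_y^+\,d\widehat\nu+t,\qquad
\frac1m\sum_jg_y^-(\widehat V_j)\ge\int g_y^-\,d\widehat\nu-t .
\]
For $x\in\mathcal B_r$, choose a center $y$ within distance $\zeta$. Then \eqref{eq:br} and Proposition~\ref{prop} give
\[
\widetilde D(x)\le\int g_y^+\,d\widehat\nu+t\le D(x)+R+2L_p\zeta+t .
\]
In the same way, $g_y^-$ gives $\widetilde D(x)\ge D(x)-R-2L_p\zeta-t$. Since $2L_p\zeta=4L_p/(3m)$, a union bound with \eqref{eq:R} concludes. \qed

\subsection{Proof of Theorem \ref{thm:SMC}}\label{app:SMC}

Only constants remain to be compared. By Assumption~\ref{as:Lp}, each $F_u$ is continuous. Hence $\phi(-u,x)=1-\phi(u,x)$, and $\phi(u,X)$ is uniform on $[0,1]$. Assumption~\ref{as:LR} with $v=-u$ reads $|2\phi(u,X)-1|\le2L_R$ almost surely, so $L_R\ge1/2$.

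Assumptions \ref{as:eps} and \ref{as:gap} give $\sigma_1\ge\xi$ and $\sigma_{k+1}\ge k\gamma$. Therefore
\[
\operatorname{tr}(\Sigma^{-1})\le\frac1\xi+\frac1\gamma\sum_{k=1}^{d-1}\frac1k
\le\frac1\xi+\frac{2\sqrt d}\gamma\le2\max\Big\{\frac1\xi,\frac{2\sqrt{2d}}\gamma\Big\}.
\]
It follows that $\Delta\ge128\kappa$ and, as $d\ge2$,
\[
b\le\frac{7\Delta}{128}\sqrt{\frac{d+\log(2/\delta)}n}.
\]
So $b$ is smaller than the first term of either bound in Theorem~\ref{thm:SMC}. The terms containing $\Theta$ are well defined and nonnegative: since $c\le\alpha<1$, either condition on $\delta$ forces $9^de^{-n}<1$, whence $n>d$ and $\Theta\ge12$. Both assertions now follow from Theorem~\ref{thm:new}. \qed

\subsection{Two Complements on the Statement}\label{app:ex}

These support the comments in Section~\ref{sec:main} and are not used in the proofs above.

\medskip
\noindent\textbf{Assumption \ref{as:LR} can be met.} Let $P$ have a bounded density supported in $\mathcal B_\ell$. Its projections have uniformly bounded densities, so Assumption~\ref{as:Lp} holds. If $x,z\in\mathcal B_\ell$ and exactly one of $\langle u,z-x\rangle$ and $\langle v,z-x\rangle$ is positive, then $|\langle u,z-x\rangle|\le2\ell\|u-v\|$. This slab has probability at most $4\ell L_p\|u-v\|$, so $L_R=4\ell L_p$ is admissible.

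\medskip
\noindent\textbf{The positive part is needed.} Let $P$ be uniform on a non-equilateral triangle in $\R^2$ with centroid $0$. All four assumptions hold. The function $h_0$ is continuous and not constant, since it equals $4/9$ at a normal to a side and $1/2$ at a normal to a median. Take $\delta=1/2$ and $3rm=12^{-1/2}$, so that $d\log(3rm)+\log(6/\delta)=0$. Let $n\to\infty$ with $m$ fixed. The bound (ii) written with $\log$ tends to $4L_p/(3m)$, while $\widetilde D(0)$ converges in law to the mean of $m$ independent copies of $h_0(V)$, where $V\sim\nu$. For large $m$, the central limit theorem shows that this mean is farther than $2L_p/m$ from $D(0)$ with probability greater than $1/2$. The bound written with $\log$ therefore fails.

\end{document}
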